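# Random Depth: Lexicographic Linear Bandits with Unknown Model Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits with $m$ lexicographically ordered objectives, adaptively chosen arm sets, sub-Gaussian noise and a known trade-off parameter $\lambda$. Xue et al. (2025a) bound the regret of objective $i$ by $\widetilde O(\Lambda_i d\sqrt T)$, where $\Lambda_i=1+\lambda+\dots+\lambda^{i-1}$, provided that linearity and a trade-off inequality hold exactly. We allow both to fail by unknown amounts that vary over rounds and objectives. The errors of a round are fixed before the agent's random choice and are measured by their maximum over arms.

With total error $C$, our main algorithm has regret $\widetilde O(\sqrt i\,\Lambda_i(d\sqrt T+\sqrt d\,C))$, and the factor $\sqrt i$ disappears for $\lambda\ge2$. Its running time is exponential in $d$. The term $\sqrt d\,C$ is optimal up to logarithms and, to our knowledge, is new for changing arm sets even when $m=1$. A least-squares variant keeps the factor $\Lambda_i$ for all $\lambda$, under a root-mean-square measure of error. A third variant lets lower-priority errors reach the first objective only through a square root, while the other objectives pay quadratically for errors in the first. We prove that this square root cannot be improved in its dependence on $C$ and $T$, and that it forces the square.

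## Introduction

Many sequential decision problems have several goals of unequal importance. A treatment should be effective before it is cheap, and a recommendation should be relevant before it is profitable. Lexicographic bandits model this by ranking $m$ objectives and comparing two arms on the first objective in which their expected rewards differ (Hüyük and Tekin 2021).

Xue et al. (2025a) studied the linear version of this problem. They assume that no arm beats the optimal arm in an objective by more than $\lambda$ times its largest loss in an earlier objective. Their algorithm MTLO then has regret $\widetilde O(\Lambda_i d\sqrt T)$ in every objective $i$, where $d$ is the dimension and $T$ is the horizon.

This theorem has three weak points. First, it needs exact linearity: a total error of $\widetilde O(\sqrt T)$ can give MTLO linear regret, as we show below. Second, it needs the trade-off inequality in every round. Third, the guarantee for the most important objective depends on the model being right for the least important one.

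We address all three in the following model. There are unknown vectors $\theta^1,\dots,\theta^m$ in the unit ball of $\mathbb R^d$. In round $t$, the environment uses the past to choose:

- a nonempty compact arm set $\mathcal D_t$ in the unit ball, whose span has dimension at most $k$ (one may always take $k=d$);
- mean functions $\mu_t^i:\mathcal D_t\to[-1,1]$, which generate the feedback;
- value functions $\nu_t^i:\mathcal D_t\to[-1,1]$ and a benchmark arm $x_t^*\in\mathcal D_t$, which define the regret.

The agent sees only $\mathcal D_t$. It draws $x_t$ using fresh randomness and observes $y_t^i=\mu_t^i(x_t)+\varepsilon_t^i$ for each $i\in[m]$. Given everything up to and including the draw, each $\varepsilon_t^i$ is centered and $1$-sub-Gaussian.

Write $\Delta_t^i(x)=\nu_t^i(x_t^*)-\nu_t^i(x)$. The *errors* of round $t$ are numbers $\zeta_t^i\in[0,2]$, fixed before the draw, such that for all $x\in\mathcal D_t$ and $i\in[m]$,

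$$|\mu_t^i(x)-\langle\theta^i,x\rangle|\le\zeta_t^i,\qquad |\nu_t^i(x)-\langle\theta^i,x\rangle|\le\zeta_t^i,\tag{1}$$

$$-\Delta_t^i(x)\le\lambda\max\{0,\Delta_t^1(x),\dots,\Delta_t^{i-1}(x)\}+\zeta_t^i.\tag{2}$$

These conditions always hold with $\zeta_t^i=2$. When all errors vanish, $x_t^*$ is lexicographically optimal and we recover the setting of Xue et al. (2025a), with rewards rescaled. Linear $\nu_t^i$ describes corrupted feedback, while $\nu_t^i=\mu_t^i$ describes misspecification. Define

$$C_j=\sum_{t=1}^T\zeta_t^j,\qquad C=\sum_{j=1}^mC_j,\qquad Q=\sum_{t=1}^T\max_j(\zeta_t^j)^2.$$

The agent knows $T$, $\lambda$ and $k$, and knows nothing about the errors. The regret of Xue et al. is $R^i(T)=\sum_t\Delta_t^i(x_t)$. We bound the larger quantity

$$\bar R^i(T)=\sum_{t=1}^T|\Delta_t^i(x_t)|.$$

Our results in this model are as follows. The upper bounds hold with high probability.

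- A least-squares algorithm achieves $\widetilde O(\Lambda_i(d\sqrt T+\sqrt{dTQ}))$. The guarantee of MTLO is the case $Q=0$, up to logarithms (Theorem 1).
- An exponential-time algorithm achieves $\widetilde O(\sqrt i\,\Lambda_i(\sqrt{kdT}+\sqrt k\,C))$, without the factor $\sqrt i$ when $\lambda\ge2$ (Theorem 2).
- A variant of it has the same error-free rate. If the first objective has no error, its regret is $\widetilde O(\sqrt d\,T^{3/4})$ however large the other errors are (Theorem 3).
- Lower bounds quantify how errors must spread between objectives (Theorem 4).

## Related Work

We review single-objective results first and multiobjective results second. We write $\|x\|_V=\sqrt{x^\top Vx}$, and $\widetilde O$ hides factors polylogarithmic in $T$, $m$ and $1/\delta$.

### Stochastic Bandits

Without errors, the minimax regret of linear bandits is $d\sqrt T$ up to logarithms (Dani, Hayes, and Kakade 2008; Abbasi-Yadkori, Pál, and Szepesvári 2011). Lattimore, Szepesvári, and Weisz (2020) showed that a uniform error $\zeta$ adds about $\sqrt d\,\zeta T$. Takemura et al. (2021) adapted to an unknown uniform error by keeping separate data for each accuracy level, following Auer (2002).

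For time-varying errors, the closest results that we know are the following.

| Work | Arm sets | Added regret, up to logarithms |
|---|---|---|
| Foster et al. (2020) | changing | $\sqrt{dTQ}$, in expectation |
| He et al. (2022) | changing | $dC$, with $C$ known |
| Liu et al. (2024) | fixed | $\sqrt d\,C$ |
| Theorem 2 with $m=1$ | changing | $\sqrt d\,C$, with $C$ unknown |

For $m=1$ we have $C\le\sqrt{TQ}$, so our term is never larger than the first two. If errors of constant size occur in $T/d$ rounds, those two are of order $T$, and ours is of order $T/\sqrt d$.

He et al. allow a stronger adversary, which sees the chosen arm. Di and Gu (2026) treat that adversary in adversarial linear bandits. Our results do not cover it. For the weaker adversary considered here, Wei, Dann, and Zimmert (2022) remove knowledge of $C$ by model selection. The idea of diluting corruption by running layers with geometrically decreasing probabilities is due to Lykouris, Mirrokni, and Paes Leme (2018).

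### Multiobjective Bandits

Hüyük and Tekin (2021) analyzed lexicographic multi-armed bandits. The factor $\Lambda_i$ also appears for Lipschitz bandits (Xue et al. 2025b) and, multiplied by $\sqrt m$, for low-rank matrix bandits (Xue et al. 2026). Corruption has been studied for lexicographic multi-armed bandits (Xue et al. 2025c). We know of no such result for the linear model with changing arm sets.

Our starting point is MTLO. It fits one ridge estimator per objective and runs through stages $s=1,2,\dots$ in each round. If a surviving arm has confidence width above $2^{-s}$, that arm is played. Otherwise a filter called LOAF discards arms one objective at a time, with tolerance $(4\Lambda_i-2)2^{-s}$ in objective $i$.

MTLO never checks a confident decision, and an example in the style of Lattimore et al. (2020) exploits this. Let $m=d=1$ and $\theta^1=1$, with no noise and $T$ large. Let $\beta_T=\widetilde O(1)$ be MTLO's confidence radius.

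For $T/2$ rounds, offer only the arm $z=\beta_T\sqrt{128/T}$ and report the reward $-z$. Afterwards offer $\{0,1\}$ with no error. Arm $1$ has width below $1/8$ and upper confidence bound below $-3/4$, so it is discarded by stage 2. Playing arm $0$ does not change the estimator. The regret is therefore $T/2$, although $C=\widetilde O(\sqrt T)$ and $Q=\widetilde O(1)$.

## Algorithms

We first describe a common framework and run it with least squares. We then introduce a more robust predictor, and finally a rule that guards the first objective. All proofs are in the appendices. Fix $\delta\in(0,1)$ and put

$$\iota=\ln(4mT^2/\delta),\qquad L=d\ln(3T)+\iota.$$

### Warm-up: RDLO

The framework is called Random Depth under Lexicographic Ordering (RDLO). It takes weights $1=\rho_1\le\dots\le\rho_m$, which set the accuracy demanded of each objective. Let $\Gamma_0=0$ and

$$\Gamma_i=\rho_i+\lambda\Gamma_{i-1}=\sum_{j\le i}\lambda^{i-j}\rho_j.$$

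This sequence is nondecreasing by induction. Unit weights give $\Gamma_i=\Lambda_i$.

We use a weighted form of LOAF. Given a nonempty compact set $A^0$, linear predictions $f^1,\dots,f^m$ and a width $W$, it computes

$$A^i=\Big\{x\in A^{i-1}:f^i(x)\ge\max_{A^{i-1}}f^i-(9\Gamma_i-4\rho_i)W\Big\},\qquad i\in[m],\tag{3}$$

and returns the nonempty compact set $A^m$.

RDLO also takes a budget $B\ge1$. If $B\ge T$, all our upper bounds follow from $\bar R^i(T)\le2T$, so we assume $B<T$. Set

$$S=\lceil\log_2(T/B)\rceil,\qquad W_s=2^{-s},\qquad q_s=\frac{2^{s-1}}{2^S-1}.$$

The numbers $q_1,\dots,q_S$ sum to one and satisfy

$$\frac B{4T}\le q_sW_s\le\frac BT.\tag{4}$$

**Algorithm 1: RDLO.** Keep a separate predictor for each stage $s\in[S]$. In round $t$:

1. Set $\mathcal A_{t,0}=\mathcal D_t$.
2. For $s=1,\dots,S$, give $\mathcal A_{t,s-1}$ to predictor $s$. Receive linear functions $f_{t,s}^1,\dots,f_{t,s}^m$ and a distribution $\pi_{t,s}$ on $\mathcal A_{t,s-1}$. Apply (3) to $\mathcal A_{t,s-1}$ with width $W_s$ to obtain $\mathcal A_{t,s}$.
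3. Draw a depth $s_t$ from $(q_s)$ and play $x_t\sim\pi_{t,s_t}$.
4. Give the observed rewards to predictor $s_t$ only.

Individual stages may be wrong. Define

$$\xi_{t,s}^j=\max\Big\{\zeta_t^j,\ \max_{x\in\mathcal A_{t,s-1}}|f_{t,s}^j(x)-\langle\theta^j,x\rangle|\Big\}.$$

Stage $s$ *fails* in round $t$ if $\xi_{t,s}^j>\rho_jW_s$ for some $j$. Let $\phi_t$ be the first failing stage of round $t$, or $\infty$ if there is none. Let $N_s$ count the rounds in which stage $s$ fails.

**Proposition 1.** *In every round, $x_t^*\in\mathcal A_{t,s}$ for all $s<\phi_t$, and*

$$|\Delta_t^i(x_t)|\le18\Gamma_iW_{\min\{s_t,\phi_t\}},\qquad i\in[m].$$

*With probability at least $1-e^{-\iota}$, we have $\sum_tW_{s_t}\le2SB+\iota$, and hence*

$$\bar R^i(T)\le18\Gamma_i\Big(2SB+\iota+\sum_{s=1}^SW_sN_s\Big),\qquad i\in[m].$$

A failure may remove the optimal arm, but it costs only the accuracy of the stage where it occurs. Each stage also keeps sampling the arms that it rejects, which lets it correct itself.

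RDLO-Ridge uses the predictor

$$V_{t,s}=I+\sum_{t'<t,\,s_{t'}=s}x_{t'}x_{t'}^\top,\qquad \hat\theta_{t,s}^j=V_{t,s}^{-1}\sum_{t'<t,\,s_{t'}=s}y_{t'}^jx_{t'},\qquad f_{t,s}^j=\langle\hat\theta_{t,s}^j,\cdot\rangle.$$

Its distribution $\pi_{t,s}$ is a point mass at a maximizer of $\|x\|_{V_{t,s}^{-1}}$ over $\mathcal A_{t,s-1}$.

**Theorem 1.** *In the model (1)–(2), run RDLO-Ridge with unit weights and $B=L\sqrt T$. With probability at least $1-\delta$, for all $i\in[m]$,*

$$\bar R^i(T)=O\Big(\Lambda_i\ln(2T)\big(L\sqrt T+\sqrt{LTQ}\big)\Big).$$

**Remark 1.** The rate $\widetilde O(\Lambda_id\sqrt T)$ of MTLO is retained whenever $Q=\widetilde O(d)$, with slightly larger logarithmic factors. This includes the example above. On finite arm sets, RDLO-Ridge runs in polynomial time.

### Improved Algorithm: RDLO-Cascade

Least squares reacts to the square of an error, so a few large errors can cause many small mistakes. To obtain a linear reaction, we confine all competing predictions to a ball of radius $r$. An error $\zeta$ then changes the expected difference of their squared losses by only $O(r\zeta)$. The center of the ball comes from a coarser predictor of the same kind.

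This construction combines exponential weights (Cesa-Bianchi and Lugosi 2006) with coarse-to-fine refinement in the spirit of algorithmic chaining (Gaillard and Gerchinovitz 2015).

**Sampling distribution.** The theorem of Kiefer and Wolfowitz (1960) states that a compact set $A$ whose span has dimension at most $k$ carries a finitely supported distribution $\pi$ such that

$$\max_A|f|\le\sqrt k\,\|f\|_\pi\quad\text{for all linear }f,\qquad\text{where }\|f\|_\pi^2=\mathbb E_{x\sim\pi}f(x)^2.\tag{5}$$

Thus the linear functions on $\operatorname{span}A$ form a Hilbert space under $\|\cdot\|_\pi$. We identify a vector $v$ with the function $\langle v,\cdot\rangle$ in this space.

**Cascade predictor.** Let $\mathcal N$ be a $(1/T)$-net of the unit ball, contained in the ball, with $|\mathcal N|\le(3T)^d$. Put $J=\lceil\log_2(3\sqrt k\,T)\rceil$, $r_l=2^{-l}$ and $\kappa=1/54$.

**Algorithm 2: Cascade for stage $s$ and objective $j$.** Keep distributions $p_1,\dots,p_J$ on $\mathcal N$, initially uniform. In round $t$:

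1. Let $\pi=\pi_{t,s}$ satisfy (5) for $\mathcal A_{t,s-1}$. All objectives use the same $\pi$.
2. Let $K$ be the set of functions represented by vectors of norm at most one, and set $c_0=0$.
3. For $l=1,\dots,J$, let $\Pi_l$ be the $\|\cdot\|_\pi$-projection onto the compact convex set $K_l=\{f\in K:\|f-c_{l-1}\|_\pi\le r_{l-1}\}$. Set $c_l=\sum_vp_l(v)\Pi_lv$, which lies in $K_l$.
4. Output $f_{t,s}^j=c_J$.
5. If $s_t=s$, multiply each $p_l(v)$ by $\exp\big(-\kappa((\Pi_lv)(x_t)-y_t^j)^2\big)$ and renormalize.

A wrong center may exclude the true parameter from $K_l$. By convexity, its projection is still the best prediction in $K_l$, so such a round does not mislead $p_l$. As a result, mistakes add along the cascade and do not multiply.

**Proposition 2.** *Let $H=150^2kL$, and fix $s$ and $j$. Let the sets $\mathcal A_{t,s-1}$ be chosen by any rule before the draw of round $t$. With probability at least $1-Je^{-\iota}$, for all $\tau>0$,*

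$$\#\{t:\xi_{t,s}^j>\tau\}\le\frac H{q_s\tau^2}+\frac{385\sqrt k\,C_j}\tau.\tag{6}$$

RDLO-Cascade is Algorithm 1 with this predictor. Our main result follows.

**Theorem 2.** *In the model (1)–(2), let $P=\sum_j\rho_j^{-2}$ and run RDLO-Cascade with $B=\sqrt{HPT}$. With probability at least $1-\delta$, for all $i\in[m]$,*

$$\bar R^i(T)=O\Bigg(\Gamma_i\ln(2T)\Big(\sqrt{kLPT}+\sqrt k\sum_{j=1}^m\frac{C_j}{\rho_j}\Big)\Bigg).$$

**Remark 2.** For $\rho_j=\sqrt j$, we have $P\le1+\ln m$ and $\Gamma_i\le\sqrt i\,\Lambda_i$. If $\lambda\ge2$, then also $\Gamma_i\le\lambda^{i-1}\sum_jj2^{1-j}\le4\Lambda_i$. This gives the bounds stated in the introduction. With no errors and $ik\ll d$, the bound is smaller than that of MTLO. For one objective, this gain from low-dimensional arm sets is known (Foster et al. 2020).

**Remark 3.** For $\lambda\ge2$, the weights $\rho_j=\lambda^{j-1}$ give $P\le4/3$ and

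$$\bar R^i(T)=\widetilde O\Big(i\,\lambda^{i-1}d\sqrt T+i\sqrt d\sum_{j=1}^m\lambda^{i-j}C_j\Big).\tag{7}$$

An error is amplified by $\lambda$ at each step down the priority order and damped by $\lambda$ at each step up.

### Guarding the First Objective: RDLO-Guard

With fixed weights, the bound for objective 1 is linear in the other objectives' errors. Larger weights reduce this effect but worsen the error-free bound. RDLO-Guard raises them only after it sees the lower objectives overruling the first.

**Algorithm 3: RDLO-Guard.** Define $P$, $B$ and $\Gamma_i$ as in Theorem 2 with $\rho_j=\sqrt j$, and set $b_1=1$. In round $t$:

1. Run one round of RDLO-Cascade, using the weights $(1,b_t\sqrt2,\dots,b_t\sqrt m)$ in the filter.
2. For each $s$, compute $g_{t,s}=\max_{\mathcal A_{t,s-1}}f_{t,s}^1-\max_{\mathcal A_{t,s}}f_{t,s}^1$.
3. Set $b_{t+1}=b_t+B^{-1}\sum_sg_{t,s}^2/W_s$.

**Theorem 3.** *In the model (1)–(2), let $E_1=\sqrt k\,C_1$ and $E=\min\{\sqrt k\sum_{j\ge2}C_j,\ T\}$, and recall that $B=\widetilde\Theta(\sqrt{kdT})$. With probability at least $1-\delta$, RDLO-Guard satisfies*

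$$\bar R^1(T)=\widetilde O\big(B+E_1+\sqrt{BE}\big),\qquad \bar R^i(T)=\widetilde O\Big(\Gamma_i\Big(B+\frac{E_1^2}B+E\Big)\Big)\quad(i\ge2).$$

**Remark 4.** If $C_1=0$, the first objective has regret $\widetilde O(\sqrt d\,T^{3/4})$. This holds even if the other objectives have arbitrary bounded means and obey no trade-off inequality. If there are no errors at all, the same algorithm has regret $\widetilde O(\Gamma_i\sqrt{kdT})$ in every objective.

## Further Discussion

We now ask whether errors have to spread between objectives as they do in our bounds. The first two parts below use the nearly orthogonal arms of Du et al. (2020) and Lattimore et al. (2020).

**Theorem 4.** *Let $k=d\ge4$, $\lambda\ge0$ and $\gamma=\min\{1,2\sqrt{\ln(4T)/(d-2)}\}$. The following hold for every algorithm. Each instance has a fixed finite arm set, independent standard Gaussian noise, and no error other than the one stated.*

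*(a) Let $j\le i$ and $0<g\le\frac13\max\{1,\lambda\}^{j-i}$. Some instance has $C_j=\gamma gT$ and*

$$\mathbb E\bar R^i(T)\ge\lambda^{i-j}C_j/(4\gamma).$$

*It also has $\mathbb ER^l(T)\ge\lambda^{l-j}C_j/(4\gamma)$ for some $l\in\{i-1,i\}$ with $l\ge j$.*

*(b) Let $i\ne j$ and $g,h\in(0,\frac13]$. Either some instance has $C_i=\gamma gT$ and $\mathbb ER^j(T)\ge hT/4$, or some instance has $C_j=\gamma hT$ and $\mathbb ER^i(T)\ge gT/4$.*

*(c) Suppose $m\ge2$ and $\mathbb ER^2(T)\le B_0$ on every error-free instance, where $B_0\ge1$. For each value $C_2\in[4B_0,T]$, some instance has $\mathbb ER^1(T)\ge\frac14\sqrt{TC_2/B_0}$.*

Since $1/\gamma=\widetilde\Omega(\sqrt d)$, part (a) with $i=j$ shows that the term $\sqrt d\,C$ is necessary. For $\bar R^i$, it matches every error coefficient with $j\le i$ in (7), up to logarithms and the factor $i$.

Part (b) concerns the remaining coefficients. Either errors in $i$ reach $j$ with coefficient $h/(4\gamma g)$, or errors in $j$ reach $i$ with coefficient $g/(4\gamma h)$. The ratio $h/g$ is free, and it plays the role of $\rho_j/\rho_i$ in Theorem 2.

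Part (c) shows that, for fixed $d$, an error-free rate of $\widetilde O(\sqrt T)$ forces regret $\widetilde\Omega(T^{1/4}\sqrt{C_2})$ in the first objective. This matches Theorem 3 in $T$ and $C_2$.

The square in Theorem 3 is forced as well. Suppose an algorithm guarantees $\mathbb ER^1(T)\le M\sqrt{C_2}$ when the only error is $C_2=\gamma hT$. Choose $gT=5M\sqrt{\gamma hT}$, and assume $g,h\le1/3$. The second alternative in (b), with $i=1$ and $j=2$, is then impossible. Hence some instance has

$$\mathbb ER^2(T)\ge\frac{C_1^2}{100M^2\gamma^3}.$$

When $\sqrt d\,C_2\ge B$, Theorem 3 with $\delta=1/T$ has $M^2=\widetilde O(B\sqrt d)$. The lower bound then reads $\widetilde\Omega(E_1^2/B)$.

## Conclusion and Future Work

We extended the guarantee of MTLO to rewards that satisfy linearity and the trade-off inequality only up to unknown, time-varying errors fixed before the agent's draw. Random depth removes the need to know the errors. The cascade makes their cost linear, and adaptive weights guard the first objective.

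The work is theoretical, and we report no experiments. We do not reduce the power of $\lambda$ in the error-free term. It remains open whether Theorem 2 can be achieved in polynomial time, whether the factor $\sqrt i$ can be removed for all $\lambda$, and whether several leading objectives can be guarded at once.

## Appendix A: Proof of Proposition 1

Throughout the appendices, a quantity is *predictable* if it is determined before the draw of its round. All active sets, predictions and errors are predictable.

Fix a round and drop its index. Consider a stage of width $W$ that does not fail and whose input contains $x^*$. We show by induction on $i$ that $x^*\in A^i$ and $|\Delta^i|\le9\Gamma_iW$ on $A^i$.

For $x\in A^{i-1}$, inequality (2), the induction hypothesis and the monotonicity of $\Gamma$ give

$$-\Delta^i(x)\le9\lambda\Gamma_{i-1}W+\rho_iW=(9\Gamma_i-8\rho_i)W.$$

Since the stage does not fail, $|f^i-\nu^i|\le2\rho_iW$ on its input. Thus $f^i(x)-f^i(x^*)\le(9\Gamma_i-4\rho_i)W$ for all $x\in A^{i-1}$, so $x^*\in A^i$.

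For $x\in A^i$, rule (3) gives $f^i(x^*)-f^i(x)\le(9\Gamma_i-4\rho_i)W$. Hence $\Delta^i(x)\le9\Gamma_iW$, which completes the induction.

Apply this to successive stages. For all $s<\phi_t$, we get $x_t^*\in\mathcal A_{t,s}$ and $|\Delta_t^i|\le9\Gamma_iW_s$ on $\mathcal A_{t,s}$. This includes $s=0$, because $|\Delta_t^i|\le2$. For $u=\min\{s_t,\phi_t\}$ we have $x_t\in\mathcal A_{t,u-1}$, which gives the per-round bound.

The variables $W_{s_t}$ are independent and lie in $[0,1]$. By (4), each has mean at most $SB/T$. Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E\exp(\sum_tW_{s_t})\le e^{2SB}$, and Markov's inequality bounds the sum. Finally,

$$W_u\le W_{s_t}+\sum_sW_s\mathbb I\{\text{stage }s\text{ fails in round }t\}.$$

Summing over $t$ finishes the proof. ∎

## Appendix B: Proof of Theorem 1

Fix $s$ and let $I_t=\mathbb I\{s_t=s\}$. For predictable $a_t\in[0,1]$, the conditional means of $e^{a_tI_t}$ and $e^{-a_tI_t}$ are at most $e^{2q_sa_t}$ and $e^{-q_sa_t/2}$. Markov's inequality for the resulting supermartingales shows that each of

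$$\sum_ta_tI_t\le2q_s\sum_ta_t+\iota,\qquad q_s\sum_ta_t\le2\sum_ta_tI_t+2\iota\tag{8}$$

holds with probability at least $1-e^{-\iota}$.

Let $w_t=\max_{x\in\mathcal A_{t,s-1}}\|x\|_{V_{t,s}^{-1}}\le1$. We use two results of Abbasi-Yadkori et al. (2011, Theorem 1 and Lemma 11), applied to the vectors $I_tx_t$.

- For each $j$, with probability at least $1-e^{-\iota}$, for all $t$,
$$\Big\|\sum_{t'<t}I_{t'}\varepsilon_{t'}^jx_{t'}\Big\|_{V_{t,s}^{-1}}^2\le\ln\det V_{t,s}+2\iota\le2L.$$
- Deterministically, $\sum_tI_t\|x_t\|^2_{V_{t,s}^{-1}}\le2d\ln(1+T)$. Here the left side equals $\sum_tI_tw_t^2$.

The second inequality of (8), with $a_t=w_t^2$, therefore gives $\sum_tw_t^2\le4L/q_s$. The first, with $a_t=\max_j(\zeta_t^j)^2/4$, gives $\sum_tI_t\max_j(\zeta_t^j)^2\le2q_sQ+4\iota$.

Let $X$ be the data matrix of stage $s$ before round $t$. Then $XV_{t,s}^{-1}X^\top\preceq I$, so $\|X^\top z\|_{V_{t,s}^{-1}}\le\|z\|$ for every $z$. Splitting the estimation error into regularization, noise and bias gives

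$$\|\hat\theta_{t,s}^j-\theta^j\|_{V_{t,s}}^2\le3(1+2L+2q_sQ+4\iota)\le21L+6q_sQ.$$

By Cauchy–Schwarz,

$$N_sW_s^2\le\sum_t\max_j(\xi_{t,s}^j)^2\le Q+(21L+6q_sQ)\frac{4L}{q_s}\le\frac{84L^2}{q_s}+25LQ.$$

Using (4), $B^2=L^2T$ and $N_s\le T$, we obtain

$$W_sN_s\le336B+\min\{TW_s,\ 25LQ/W_s\}\le336B+5\sqrt{LTQ}.$$

Insert this into Proposition 1. We used $S(m+2)+1\le4mT^2$ events, each failing with probability at most $e^{-\iota}$. ∎

## Appendix C: Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2.** Choose $v^*\in\mathcal N$ with $\|v^*-\theta^j\|\le1/T$.

*Step 1: one update.* Fix $l$ and $t$. Write $\mu=\mu_t^j$, $f_v=\Pi_lv$, $f_*=\Pi_lv^*$ and $D_v=f_v-f_*$. Let $p$ and $p'$ be the values of $p_l$ before and after the round. If $s_t=s$, then, with all functions evaluated at $x_t$,

$$\frac{p(v^*)}{p'(v^*)}=\sum_vp(v)\exp\Big(-\kappa\big[D_v^2+2D_v(f_*-\mu)-2D_v\varepsilon_t^j\big]\Big).$$

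The expectation of the $v$-th exponential over the noise is at most $e^{-Z}$, where

$$Z=\kappa D_v\big(D_v+2(f_*-\mu)\big)-2\kappa^2D_v^2.$$

The functions $f_v$, $f_*$ and $\mu$ are bounded by one on the arms. Hence $|D_v|\le2$ and $|D_v+2(f_*-\mu)|\le4$, so $|Z|\le5\kappa|D_v|\le1$. Since $27\kappa^2=\kappa/2$,

$$e^{-Z}\le1-Z+Z^2\le1-\frac\kappa2D_v^2-2\kappa D_v(f_*-\mu).$$

Now average over $x_t\sim\pi$. Because $f_*$ is the projection of $v^*$ onto the convex set $K_l$, which contains $f_v$, we have $\mathbb E_\pi[D_v(f_*-v^*)]\ge0$. Also $|v^*-\mu|\le\zeta_t^j+1/T$ on the arms, and $\|D_v\|_\pi\le2r_{l-1}=4r_l$. Therefore

$$\mathbb E_\pi[D_v(f_*-\mu)]\ge-4r_l(\zeta_t^j+1/T).$$

Jensen's inequality gives $\sum_vp(v)\|D_v\|_\pi^2\ge\|c_l-f_*\|_\pi^2$. Define the predictable quantity

$$Y_t=\frac\kappa2\Big(\|c_l-f_*\|_\pi^2-16r_l(\zeta_t^j+1/T)\Big).$$

The update occurs with probability $q_s$, and otherwise $p'=p$. So the conditional mean of $p(v^*)/p'(v^*)$, given everything before the draw, is at most $1-q_sY_t\le e^{-q_sY_t}$.

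*Step 2: all rounds.* By Step 1, $\exp(q_s\sum_{t'\le t}Y_{t'})$ divided by the weight $p_l(v^*)$ after round $t$ is a nonnegative supermartingale. It starts at $|\mathcal N|$, and weights are at most one. By Markov's inequality, $q_s\sum_tY_t\le\ln|\mathcal N|+\iota\le L$ with probability at least $1-e^{-\iota}$. Equivalently,

$$\sum_{t=1}^T\|c_l-\Pi_lv^*\|_\pi^2\le\frac{108L}{q_s}+16r_l(C_j+1),\tag{9}$$

where $c_l$, $\Pi_l$ and $\pi$ are those of round $t$. Assume (9) for all $l\in[J]$.

*Step 3: counting.* Call the index $l$ *bad* in a round if $\|c_l-v^*\|_\pi>r_l$. Index $0$ is never bad. If $l$ is the first bad index, then $v^*\in K_l$, so $\Pi_lv^*=v^*$. That round contributes more than $r_l^2$ to (9).

Summing two geometric series, the number of rounds with a bad index in $\{1,\dots,l\}$ is at most

$$\frac{144L}{q_sr_l^2}+\frac{32(C_j+1)}{r_l}.\tag{10}$$

In every other round, $\|c_J-v^*\|_\pi\le r_l+\sum_{l'>l}r_{l'-1}\le3r_l$. By (5), the prediction error on $\mathcal A_{t,s-1}$ is then at most $3\sqrt k\,r_l+1/T$.

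Inequality (6) is trivial for $\tau\ge2$, since $\xi_{t,s}^j\le2$. It is also trivial for $\tau<2/T$, since its right side then exceeds $T$.

For other $\tau$, let $l$ be the least index with $r_l\le\tau/(6\sqrt k)$. Then $1\le l\le J$, $r_l>\tau/(12\sqrt k)$ and $3\sqrt k\,r_l+1/T\le\tau$. At most $C_j/\tau$ rounds have $\zeta_t^j>\tau$. Together with (10), this gives

$$\#\{t:\xi_{t,s}^j>\tau\}\le\frac{144^2kL}{q_s\tau^2}+\frac{384\sqrt k}\tau+\frac{385\sqrt k\,C_j}\tau.$$

The middle term is at most $768kL/(q_s\tau^2)$, and $144^2+768\le150^2$. ∎

**Proof of Theorem 2.** Since $B<T$, we have $k,L<T$. Hence $\iota\le B$, $J\le3T$ and $mSJ+1\le4mT^2$. So with probability at least $1-\delta$, Proposition 1 holds together with (6) for all $s$ and $j$. By (4),

$$\frac{HP}{q_sW_s}\le4B.\tag{11}$$

Apply (6) with $\tau=\rho_jW_s$ and sum over $j$. This gives $W_sN_s\le4B+385\sqrt k\sum_jC_j/\rho_j$. Proposition 1 now yields

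$$\bar R^i(T)\le18\Gamma_iS\Big(7B+385\sqrt k\sum_jC_j/\rho_j\Big).\qquad∎$$

## Appendix D: Proof of Theorem 3

Proposition 2 allows any predictable active sets. As in Appendix C, with probability at least $1-\delta$, (6) holds for all $s,j$ and $\sum_tW_{s_t}\le3SB$. We work on this event.

Define failures using the weights of the current round. The per-round part of Proposition 1 applies to those weights. Its factor $\Gamma_i$ becomes $1$ for $i=1$ and at most $b_t\Gamma_i$ for $i\ge2$. Put

$$G_1=385E_1,\qquad G=385E,\qquad\Phi=B+G_1+\sqrt{BG}.$$

*Step 1: epochs.* The tolerance for objective 1 in (3) is $5W_s$, so $0\le g_{t,s}\le5W_s$. Thus $b_{t+1}-b_t\le25/B\le1/6$.

For $b=1,2,4,\dots$, let epoch $b$ consist of the rounds with $b_t\in[b,2b)$. No epoch is skipped, and there are $O(\ln 2T)$ of them. Let

$$U_b=\sum_{t\in\text{epoch }b}\ \sum_s\frac{g_{t,s}^2}{W_s}.$$

The update rule gives $U_b\le2bB$ for every epoch, and $U_b\ge bB/2$ for every epoch except possibly the last.

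*Step 2: failures.* In epoch $b$, a failure of stage $s$ requires $\xi_{t,s}^1>W_s$, or $\xi_{t,s}^j>b\sqrt j\,W_s$ for some $j\ge2$. The second case is impossible unless $bW_s<2$, so it occurs at most $2T/(bW_s)$ times.

Combining this with (6) and (11), stage $s$ fails at most $F_b/W_s$ times in the epoch, where

$$F_b=4B+G_1+G/b.$$

Let $\mathcal T_{b,s}$ be the set of rounds of epoch $b$ with $\phi_t\le s$. Summing over stages up to $s$ gives

$$|\mathcal T_{b,s}|\le2F_b/W_s.\tag{12}$$

*Step 3: the weights stay small.* If $s<\phi_t$, then $x_t^*\in\mathcal A_{t,s}$. By (2), no arm exceeds $x_t^*$ in $\nu_t^1$ by more than $\zeta_t^1$. Also $|f_{t,s}^1-\nu_t^1|\le2\xi_{t,s}^1$ on $\mathcal A_{t,s-1}$. Hence $g_{t,s}\le5\min\{\xi_{t,s}^1,W_s\}$.

Integrate (6) against $2\tau\,d\tau$ over $[1/T,W_s]$, and use the count $T$ for $\tau<1/T$. Since $W_s\ge1/T$, (11) gives

$$\frac1{W_s}\sum_t\min\{\xi_{t,s}^1,W_s\}^2\le\frac1{TW_s}+\frac{2H\ln T}{q_sW_s}+2G_1\le1+8B\ln T+2G_1.$$

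For the rounds in $\mathcal T_{b,s}$, use $g_{t,s}\le5W_s$ and (12). Together these give

$$U_b\le25S(2F_b+1+8B\ln T+2G_1)=\widetilde O(F_b).$$

By Step 1, every epoch before the last satisfies $bB=\widetilde O(B+G_1+G/b)$. Solving for $b$ gives $bB=\widetilde O(\Phi)$. The last epoch has index $1$ or twice the previous index, so it obeys the same bound. Consequently every epoch satisfies

$$bBF_b=bB(4B+G_1)+BG=\widetilde O(\Phi^2).\tag{13}$$

*Step 4: objectives $i\ge2$.* By Proposition 1 and Step 2, epoch $b$ contributes at most $36b\Gamma_i(3SB+SF_b)$ to $\bar R^i(T)$. By (13), this is $\widetilde O(\Gamma_i\Phi^2/B)$. Sum over epochs and use $\Phi^2/B\le3(B+G_1^2/B+G)$.

*Step 5: the first objective.* We claim that

$$|\Delta_t^1(x_t)|\le18W_{s_t}+2\zeta_t^1+\sum_{s=\phi_t}^S\big(g_{t,s}+2\xi_{t,s}^1\big).\tag{14}$$

If $s_t\le\phi_t$, this follows from Proposition 1. Otherwise put $u=s_t-1\ge\phi_t$ and $a_s=\max_{x\in\mathcal A_{t,s}}\langle\theta^1,x\rangle$. Then:

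- $\Delta_t^1(x_t)\le2\zeta_t^1+a_{\phi_t-1}-\langle\theta^1,x_t\rangle$, because $x_t^*\in\mathcal A_{t,\phi_t-1}$;
- $a_{s-1}-a_s\le g_{t,s}+2\xi_{t,s}^1$ for every $s$;
- $a_{u-1}-\langle\theta^1,x_t\rangle\le5W_u+2\xi_{t,u}^1$, because $x_t\in\mathcal A_{t,u}$.

Telescoping bounds $\Delta_t^1(x_t)$ from above, and (2) gives $-\Delta_t^1(x_t)\le\zeta_t^1$. This proves (14).

The first two terms of (14) sum to $\widetilde O(\Phi)$. For the rest, fix $b$ and $s$, and let $n=|\mathcal T_{b,s}|$. Cauchy–Schwarz, (12) and Step 1 give

$$\sum_{t\in\mathcal T_{b,s}}g_{t,s}\le\sqrt{nW_sU_b}\le2\sqrt{bBF_b}.$$

Integrating (6) gives

$$\sum_{t\in\mathcal T_{b,s}}\xi_{t,s}^1\le1+\int_0^\infty\min\Big\{n,\frac H{q_s\tau^2}\Big\}d\tau+G_1\ln(2T)=1+2\sqrt{\frac{nH}{q_s}}+G_1\ln(2T).$$

By (11) and (12), $nH/q_s\le8BF_b$. Both sums are therefore $\widetilde O(\Phi)$ by (13). There are $O(\ln^2 2T)$ pairs $(b,s)$, so $\bar R^1(T)=\widetilde O(\Phi)$. ∎

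## Appendix E: Proof of Theorem 4

**A common construction.** There are $4T$ distinct unit vectors in $\mathbb R^{d-2}$ whose pairwise inner products are at most $\gamma$ in absolute value. This is clear if $\gamma=1$. Otherwise take independent normalized sign vectors. By Hoeffding's inequality, they fail with probability less than $16T^2e^{-(d-2)\gamma^2/2}=1$.

Split these vectors into two groups of size $2T$. A vector $z$ in group $a\in\{1,2\}$ gives the arm $(e_a,z)/\sqrt2\in\mathbb R^d$, where $e_a\in\mathbb R^2$ is a basis vector.

Given $u_1,u_2\in[-\frac13,\frac13]^m$, consider a reference run in which every arm of group $a$ has mean vector $u_a$. Some group, which we call *favored*, is played at least $T/2$ times in expectation.

Choose a special arm uniformly from the other group, with vector $z^*$. Raise its mean in one objective $j$ by $g\le1/3$, and set $\nu=\mu$. The vectors

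$$\theta^l=\sqrt2\,\big(u_{1,l},\ u_{2,l},\ g\,\mathbb I\{l=j\}z^*\big)$$

have norm at most one. They satisfy (1) with $\zeta_t^j=\gamma g$ and no other error.

Couple this run with the reference run. The two agree unless the reference run plays the special arm. Given the reference run, this has probability at most $1/2$. So for some fixed special arm, the favored group is played at least $T/4$ times in expectation.

**Part (a).** Take $u_1=0$. Let $u_{2,l}=(-\lambda)^{l-j}g$ for $j<l\le i$, and let its other coordinates be zero. The special arm is lexicographically optimal, and we take it as the benchmark.

The other arms of its group have gap $g$ in objective $j$ and gap zero elsewhere. Favored arms have $\Delta^j=g$, and their gaps in objectives $j<l\le i$ have size $\lambda^{l-j}g$ and alternate in sign. Each negative gap thus equals $-\lambda$ times the positive gap just before it, so (2) holds with no slack.

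Therefore $\mathbb E\bar R^i(T)\ge\lambda^{i-j}gT/4$. For some $l\in\{i-1,i\}$ with $l\ge j$, the favored arms have gap $+\lambda^{l-j}g$ and no arm has a negative gap. This gives the bound on $\mathbb ER^l(T)$.

**Part (b).** Let $u_1$ equal $g$ in coordinate $i$, let $u_2$ equal $h$ in coordinate $j$, and let all other coordinates be zero. If group 1 is favored, raise objective $i$ of the special arm by $g$. If group 2 is favored, raise objective $j$ of the special arm by $h$.

In both cases the special arm is best in every objective, so (2) holds and all gaps are nonnegative. In the first case, $C_i=\gamma gT$ and favored arms have gap $h$ in objective $j$. In the second, $C_j=\gamma hT$ and favored arms have gap $g$ in objective $i$.

**Part (c).** Use the two arms $0$ and $e_1\in\mathbb R^d$, and let $N$ count the plays of $e_1$. Put $h=C_2/T$ and $g=\frac12\sqrt{h/B_0}$. All objectives after the second are zero.

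The first instance is error-free, with $\theta^1=0$ and $\theta^2=-he_1$. Its optimal arm is $0$, so $\mathbb EN\le B_0/h\le T/4$.

The second instance has $\theta^1=ge_1$, $\theta^2=0$ and linear value functions. Its only error is the feedback mean $\mu_t^2(e_1)=-h$, which totals $C_2$. Its optimal arm is $e_1$, and (2) holds.

The two feedback laws differ only in objective 1 at $e_1$. The Kullback–Leibler divergence from the first run to the second is thus $g^2\mathbb EN/2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

The second instance therefore has at most $T/2$ expected plays of $e_1$. Its expected regret in objective 1 is at least $gT/2=\frac14\sqrt{TC_2/B_0}$. ∎
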